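# Gaps in the Admissible Scalings of Discriminant Coefficients in the Singular Multivariate Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which constant multiples $aW^+X$ of the sample discriminant coefficients of several normal populations are admissible under squared loss. Suppose that there are $q$ contrasts, that the common covariance matrix has rank $r$, and that it is estimated with $m\ge r+4$ degrees of freedom. With $d=\min(r,q)$, the admissible constants are exactly the points of the Wallach set $\{0,1,\dots,d-1\}\cup(d-1,\infty)$ that do not exceed $m-r-3$. The admissible set is therefore disconnected as soon as $d\ge2$, and it can consist of integers only. For constants in the gaps we construct explicit dominating estimators, and we show that the usual unbiased risk argument cannot find any.

## 1. Introduction

Linear discriminant analysis compares normal populations through the coefficients $\Sigma^+(\mu_i-\mu_0)$, where $\Sigma^+$ is the Moore–Penrose inverse of their common covariance matrix. The sample coefficients are too large on average, severely so when the rank of $\Sigma$ is comparable to the sample size. The simplest remedy is to multiply them by a constant.

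Haff (1986) and Dey and Srinivasan (1991) improved on the unbiased multiple for a single vector of coefficients and a nonsingular covariance matrix. Rukhin (1992) studied generalized Bayes estimators for the two-population problem, and Bodnar et al. (2017) developed the distribution theory of the sample coefficients. Chételat and Wells (2015) treated a covariance matrix of rank $r$, using a reduction of Tsukuma and Kubokawa (2015). For a sample of size $n$, they showed that $S^+\bar X$ is dominated by $\frac{n-r-2}{n}S^+\bar X$, and that this is dominated in turn by $\frac{n-r-3}{n}S^+\bar X$. They then proposed a further trace correction.

Such a chain of improvements raises the question of which multiples cannot be improved by any estimator at all. We answer it for any number of populations. One might expect an interval, and for two populations this is correct. With three or more populations and rank at least two, gaps appear. For instance, $W^+X$ and $2W^+X$ can both be admissible while every multiple strictly between them is inadmissible. We have not found this phenomenon, or the question for several populations, in the literature.

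Several ingredients are classical. The set that appears is the one Gindikin (1975) found for the existence of Wishart laws and Wallach (1979) found in representation theory. Detecting its gaps by the sign of an expected determinant is the idea of Shanbhag (1988). The link between admissibility and Laplace transforms comes from Brown (1971) and Berger and Srinivasan (1978). Our priors adapt those that Kiefer and Schwartz (1965) designed for tests and classification rules. At the largest admissible constant we use the method of Blyth (1951), in the manner of Brown and Hwang (1982).

Section 2 states the classification, constructs the improved estimators, and treats ranks above the degrees of freedom. Section 3 works out two examples, and Section 4 discusses what remains open. All proofs are in Section 5.

## 2. Estimation Results

### 2.1. Model

We observe a $p\times q$ matrix $X$ with independent columns $X_i\sim N_p(\theta_i,\Sigma)$, and an independent Wishart matrix $W\sim W_p(m,\Sigma)$ with integer $m\ge1$. The matrix $\theta=(\theta_1,\dots,\theta_q)$ is arbitrary, and $\Sigma$ ranges over the positive semidefinite matrices of rank $r$, where $1\le r\le p$. Until Subsection 2.4 we assume $r\le m$. We estimate
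$$\eta=\Sigma^+\theta\quad\text{under the loss}\quad\|\hat\eta-\eta\|^2,$$
where $\|\cdot\|$ is the Frobenius norm, and we write $R(\hat\eta)$ for the risk. Admissibility is always among all measurable estimators. Put
$$\hat\eta_a=aW^+X,\qquad k=m-r-1,\qquad d=\min(r,q).$$
When $k>0$, the unbiased multiple is $\hat\eta_k$.

For $q+1$ populations and $n$ observations in total, $W$ is the within-groups scatter matrix, $m=n-q-1$, and $X$ consists of $q$ orthonormal contrasts of the group means. Other contrasts lead to a loss $\operatorname{tr}[(\hat\eta-\eta)Q(\hat\eta-\eta)^\top]$ with $Q$ positive definite. Admissibility does not depend on $Q$, by a lemma of Shinozaki (see Rao, 1976). Indeed, if $\delta+G$ dominates $\delta$ for $Q_1$, then $\delta+\varepsilon GQ_1Q_2^{-1}$ dominates it for $Q_2$ when $\varepsilon>0$ is small.

The problem of Chételat and Wells is the case $q=1$, $m=n-1$, $X=\sqrt n\,\bar X$, $W=nS$. There $\hat\eta_a$ corresponds to $\frac anS^+\bar X$.

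We write $[x]_l=x(x-1)\cdots(x-l+1)$ and $(x)_l=x(x+1)\cdots(x+l-1)$, both equal to one when $l=0$. The Wallach set is
$$\mathcal W_d=\{0,1,\dots,d-1\}\cup(d-1,\infty)=\{a\in\mathbb R:\ [a]_j\ge0\text{ for }1\le j\le d\}.$$

### 2.2. Admissible multiples

**Theorem 1 (Classification of admissible multiples).** *Let $1\le r\le m$ and $a\in\mathbb R$. Then $\hat\eta_a$ is admissible if and only if*
$$a=0\qquad\text{or}\qquad a\in\mathcal W_d\ \text{ and }\ a\le m-r-3.$$

For a fixed non-integer $a\in(0,k-2)$, the estimator is thus admissible when $d\le\lceil a\rceil$ and inadmissible when $d>\lceil a\rceil$. This is a Stein effect whose critical dimension depends on the constant. For an integer $a\in[0,k-2]$, the effect never occurs, however many populations are compared.

The upper limit in Theorem 1 comes from comparing the multiples with one another.

**Proposition 1.** *If $k\le2$, every $\hat\eta_a$ with $a\neq0$ has infinite risk everywhere. If $k\ge3$, then $\hat\eta_{k-2}$ dominates $\hat\eta_a$ for every $a>k-2$, and $\hat\eta_a$ dominates the unbiased estimator exactly when $k-4\le a<k$.*

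Below this limit, membership in the Wallach set is sufficient.

**Proposition 2.** *Let $k\ge3$ and $a\in\mathcal W_d$. If $0<a<k-2$, then $\hat\eta_a$ is a proper Bayes estimator with finite Bayes risk, and it is admissible. The estimators $\hat\eta_0$ and $\hat\eta_{k-2}$ are also admissible.*

In the one-sample problem, the chain of improvements therefore ends at $\frac{n-r-4}{n}S^+\bar X$. At the other extreme, if $k\ge4$ and $d\ge k-1$, exactly three multiples are both admissible and better than the unbiased estimator. They are $a=k-4$, $k-3$ and $k-2$.

### 2.3. Improved estimation in the gaps

Let $k\ge3$, $a\le k-2$ and $a\notin\mathcal W_d$. Choose $j\le d$ with $[a]_j<0$. For $a>0$ one can take $j=\lceil a\rceil+1$. We will modify only $j$ columns of $\hat\eta_a$.

Let $Y$ consist of the first $j$ columns of $WW^+X$, and put
$$F=Y^\top W^+Y,\qquad \tau=\operatorname{tr}W+\|Y\|^2.$$
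Define scalars $e_l(F)$ and matrices $P_l(F)$ by
$$\det(I+zF)=\sum_{l=0}^je_l(F)z^l,\qquad \operatorname{adj}(I+zF)=\sum_{l=1}^jP_l(F)z^{l-1},$$
where $\operatorname{adj}$ is the adjugate. With $s=k+2-a$, define for $0\le l\le j$ the constants
$$\alpha_l=(-1)^{j-l}[r-l]_{j-l}\,(k+2)_l,\qquad \beta_l=\binom jl\frac{[r]_l}{(s)_l},\qquad \kappa=-\frac{[r]_j\,[a]_j}{(r+s)_j}.$$
Our choice of $j$ makes $\kappa>0$. Finally, for $1\le l\le j$, let
$$c_l=\frac{\sum_{i=l}^j(\alpha_i+\kappa)\beta_i}{l(s+l-1)\beta_l},\qquad \bar c=\max_l|c_l|,\qquad H=\frac{\sum_{l=1}^jc_lP_l(F)}{\det(I+F)}.$$

**Theorem 2 (Domination in the gaps).** *Let $\hat\eta_{a,t}$ be obtained by adding $tYH/\tau$ to the first $j$ columns of $\hat\eta_a$. For all $t\ge0$ and all $(\theta,\Sigma)$,*
$$R(\hat\eta_{a,t})\le R(\hat\eta_a)+\big(\bar c^{\,2}t^2-2\kappa t\big)\operatorname E[1/\tau].$$
*Hence $\hat\eta_{a,t}$ has strictly smaller risk than $\hat\eta_a$ everywhere when $0<t<2\kappa/\bar c^{\,2}$. The bound is smallest at $t=\kappa/\bar c^{\,2}$.*

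Domination is usually proved by finding an unbiased estimator of the risk difference that is never positive. That method cannot prove Theorem 2, whichever competitor is tried.

**Proposition 3.** *Let $k\ge3$ and $a\le k-2$. Suppose that an estimator $\delta$ and a statistic $D\le0$ satisfy $\operatorname E[D]=R(\delta)-R(\hat\eta_a)$ for all $(\theta,\Sigma)$. Then $\delta=\hat\eta_a$ almost surely.*

Brown (1988) studied this weak form of admissibility for natural parameters. The positive-part James–Stein estimator, improved by Shao and Strawderman (1994), is the familiar example in which it differs from admissibility. That estimator is not smooth, whereas $\hat\eta_a$ is a rational function of the data on their support.

### 2.4. Rank above the degrees of freedom

Chételat and Wells suggested extending their results to $r>m$. We treat this case when the columns of $\theta$ lie in the range of $\Sigma$. The condition is automatic for $r=p$. In discriminant analysis it says that no two populations can be separated without error.

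**Theorem 3 (High rank).** *Let $r>m$, and restrict the parameter space by $\Sigma\Sigma^+\theta=\theta$. Then $\hat\eta_a$ is admissible if and only if $a=0$.*

For nonsingular $\Sigma$, the classification of Theorem 1 thus holds for all $m$, $p$ and $q$.

## 3. Numerical illustration

The values in this section are exact and involve no simulation.

### 3.1. Increasing the number of populations

Take $m=20$ and $r=12$, so that the unbiased constant is $k=7$.

| Contrasts $q$ | Admissible constants |
|---|---|
| $1$ | $[0,5]$ |
| $2$ | $\{0\}\cup[1,5]$ |
| $3$ | $\{0,1\}\cup[2,5]$ |
| $4$ | $\{0,1,2\}\cup[3,5]$ |
| $5$ | $\{0,1,2,3\}\cup[4,5]$ |
| $6$ or more | $\{0,1,2,3,4,5\}$ |

Natural constants can fall in the gaps. If the nonzero eigenvalues of $\Sigma$ are equal and the signal grows, the best constant tends to $(k+1)(k-2)/(m-1)$, by (5.4) below. The same factor appears in the portfolio rule of Kan and Zhou (2007). Here it equals $40/19$, which is admissible for at most four populations and inadmissible for five or more.

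### 3.2. The smallest gap

Take $r=q=2$ and $m=6$. The only admissible multiples are $0$ and $W^+X$. For $a=1/2$ and $j=2$ we find
$$\alpha=(2,-5,30),\quad\beta=\Big(1,\frac89,\frac8{99}\Big),\quad\kappa=\frac2{195},\quad c_1=-\frac{98}{195},\quad c_2=\frac{532}{195}.$$
Theorem 2 shows that
$$\frac12W^+X+\frac{Y\,(38\operatorname{adj}F-7I_2)}{10108\;\tau\det(I_2+F)}$$
improves on $\frac12W^+X$ by at least $\operatorname E[1/\tau]/266^2$.

## 4. Discussion

The gaps have a Bayesian explanation. Suppose $p=r$ and hold $V=W+XX^\top$ fixed. Then $\hat\eta_a$ is the logarithmic gradient in $X$ of $\det(I-X^\top V^{-1}X)^{-a/2}$. If it were a posterior mean and $q=j$, identity (5.6) below would force the posterior expectation of $\det(\eta^\top V\eta)$ at $X=0$ to be $[r]_j[a]_j$. In a gap this number is negative. Theorem 2 turns that contradiction into an estimator.

The guaranteed gain in Subsection 3.2 is very small. Theorem 2 is meant to settle admissibility, and we do not claim that its estimators are admissible or of practical use. The largest possible gain in a gap remains unknown. So does the classification for $m<r<p$ when $\theta$ may leave the range of $\Sigma$.

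We have not used the trace correction in Proposition 6 of Chételat and Wells (2015). Its proof relies on $\bar X^\top\bar X\le\operatorname{tr}S$, which fails for a centered sample covariance matrix. Their conclusion that $\frac{n-r-3}{n}S^+\bar X$ is inadmissible is nevertheless correct, by Proposition 1.

## 5. Proofs

### 5.1. Preliminaries

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $|A|=\det A$. The letter $C$ denotes finite positive constants that may change from line to line.

Let $r\le m$, and let the columns of the $p\times r$ matrix $B$ be an orthonormal basis of the range of $\Sigma$. As in Tsukuma and Kubokawa (2015), almost surely $WW^+=BB^\top$ and $(I-BB^\top)X=(I-BB^\top)\theta$. Fix this range and this component of $\theta$. The data are then equivalent to $(B^\top X,B^\top WB)$, which follow our model with $p=r$. The matrices $\eta$, $\hat\eta_a$ and $\hat\eta_{a,t}$ are $B$ times their counterparts in that model. Every estimator $\delta$ satisfies
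$$\|\delta-\eta\|^2=\|B^\top\delta-B^\top\eta\|^2+\|(I-BB^\top)\delta\|^2.\tag{5.1}$$
Risk comparisons between our estimators therefore transfer from the case $p=r$, and so does admissibility. We assume $p=r$ in Subsections 5.2 and 5.3.

Put $\Theta=\Sigma^{-1}$ and $V=W+XX^\top$. The density of $(X,W)$ is
$$C\,|\Theta|^{(m+q)/2}e^{-\operatorname{tr}(\eta^\top\Theta^{-1}\eta)/2}\;|W|^{k/2}\,e^{\langle\eta,X\rangle-\operatorname{tr}(\Theta V)/2}.\tag{5.2}$$
The matrix $U=V^{-1/2}X$ lies in the ball $\mathcal B=\{U:\|U\|_{\rm op}<1\}$. Write $T=U^\top U$ and $\Delta=|I-T|$. Then $|W|=|V|\Delta$ and $dX\,dW=|V|^{q/2}dU\,dV$. Moreover,
$$W^{-1}X=V^{-1/2}U(I-T)^{-1}=-\tfrac12V^{-1/2}\nabla_U\log\Delta.\tag{5.3}$$
Given $V$, the density of $U$ on $\mathcal B$ is proportional to $e^{\langle\xi,U\rangle}\Delta^{k/2}$, where $\xi=V^{1/2}\eta$.

Finally, $\int_{\mathcal B}\Delta^z\,dU<\infty$ for $z>-1$. This follows by applying the same change of variables to the finite integral $\int|W|^ze^{-\operatorname{tr}V/2}\,dX\,dW$.

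### 5.2. Proofs of Subsection 2.2

**Proof of Proposition 1.** The entry $(W^{-1})_{11}$ is distributed as $\Theta_{11}/\chi^2_{k+2}$, which has infinite second moment when $k\le2$. Since $\operatorname E[XX^\top]$ is positive definite, the first claim follows.

For $k\ge3$, the inverse Wishart moments (von Rosen, 1988) are
$$\operatorname E[W^{-1}]=\frac\Theta k,\qquad \operatorname E[W^{-2}]=\frac{k\Theta^2+\operatorname{tr}(\Theta)\Theta}{(k+1)k(k-2)}\succeq\frac{\Theta^2}{k(k-2)}.$$
Hence
$$R(\hat\eta_a)=Aa^2-\frac{2a}k\|\eta\|^2+\|\eta\|^2,\qquad A=\operatorname{tr}\big\{\operatorname E[W^{-2}](\theta\theta^\top+q\Sigma)\big\}.\tag{5.4}$$
The minimizer $a^*=\|\eta\|^2/(kA)$ lies in $[0,k-2)$, so the risk is strictly increasing on $[k-2,\infty)$.

The supremum of $a^*$ over the parameters is $k-2$. To see this, take $\Theta=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$, let $\theta_{11}\to\infty$ with the other entries zero, and then let $\varepsilon\to0$. The last claim now follows from $R(\hat\eta_a)-R(\hat\eta_k)=A(a-k)(a+k-2a^*)$. ∎

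**Proof of Proposition 2.** An estimator at least as good as $\hat\eta_0$ has risk zero at $\theta=0$. It therefore vanishes almost everywhere, so $\hat\eta_0$ is admissible. This argument does not require $k\ge3$.

*The priors.* Let $0<a\le k-2$ with $a\in\mathcal W_d$, and put $b=\lceil a\rceil\le k-2$. For $Z\in\mathbb R^{r\times b}$ and $\zeta\in\mathbb R^{b\times q}$, set
$$\Theta=I+ZZ^\top,\qquad\eta=Z\zeta,\qquad d\nu=\omega\,e^{-\|\zeta\|^2/2}\,dZ\,d\zeta.$$
The weight $\omega$ is chosen according to one of three cases, which together cover $\mathcal W_d$:

1. $\omega=1$, if $a$ is an integer;
2. $\omega=|\zeta^\top\zeta|^{(a-b)/2}$, if $a>q-1$;
3. $\omega=|ZZ^\top|^{(a-b)/2}$, if $a>r-1$.

Take the prior $d\pi\propto|\Theta|^{-(m+q)/2}e^{\operatorname{tr}(\eta^\top\Theta^{-1}\eta)/2}d\nu$. By (5.2), the marginal density of the data is proportional to $|W|^{k/2}M$, where
$$M(X,V)=\int e^{\langle\eta,X\rangle-\operatorname{tr}(\Theta V)/2}\,d\nu.$$

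In cases 1 and 2, integrating out $Z$ gives
$$M=Ce^{-\operatorname{tr}V/2}|V|^{-b/2}\int\omega\,e^{-\operatorname{tr}\{\zeta(I-T)\zeta^\top\}/2}\,d\zeta.$$
In case 3, integrating out $\zeta$ gives $M=Ce^{-\operatorname{tr}V/2}\int\omega\,e^{-\operatorname{tr}(Z^\top WZ)/2}\,dZ$. A linear substitution in the remaining integral yields
$$M=Ce^{-\operatorname{tr}V/2}\,|V|^{-b'/2}\,\Delta^{-a/2},\tag{5.5}$$
with $b'=b$ in cases 1 and 2, and $b'=a$ in case 3. The constant is finite. Indeed, the determinant of a $W_l(b,I)$ matrix is a product of independent $\chi^2_b,\dots,\chi^2_{b-l+1}$ variables, so its moment of order $(a-b)/2$ is finite when $a>l-1$.

It follows that $\pi$ is proper. Marginally, $V\sim W_r(m+q-b',I)$ is independent of $U$, and $U$ has density proportional to $\Delta^{(k-a)/2}$. For fixed $V$, the function $M$ is a Laplace transform in $X$ that is finite on an open set, so we may differentiate under the integral. By (5.3) and (5.5),
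$$\operatorname E[\eta\mid X,W]=\nabla_X\log M=\hat\eta_a,\qquad \operatorname E\big[\|\eta\|^2\mid X,W\big]=\frac1M\sum_{i,l}\frac{\partial^2M}{\partial X_{il}^2}\le C\operatorname{tr}(V^{-1})\Delta^{-2}.$$
The inequality holds because $\Delta$ is a polynomial on the bounded set $\mathcal B$.

Now $\operatorname E[\operatorname{tr}V^{-1}]=r/(k+q-b')$, and $\operatorname E[\Delta^{-2}]<\infty$ when $(k-a)/2-2>-1$. Thus the Bayes risk is finite for $a<k-2$. Since the marginal density is positive, the Bayes estimator is unique almost everywhere, and hence admissible.

*The endpoint.* Let $a=b=k-2$ and use case 1. The joint density of $(Z,\zeta,X,W)$ is proportional to
$$|W|^{k/2}\exp\Big\{-\tfrac12\big(\operatorname{tr}W+\|X\|^2+\operatorname{tr}(Z^\top WZ)+\|\zeta-Z^\top X\|^2\big)\Big\}.$$
Under this law we may therefore write
$$Z=W^{-1/2}N,\qquad\eta=ZZ^\top X+ZN',$$
where $W\sim W_r(r+3,I)$, the matrices $X,N,N'$ have standard normal entries, and all four are independent.

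Let $\lambda=\|W^{-1}\|_{\rm op}$ and $0<\varepsilon\le1/4$. The constants below do not depend on $\varepsilon$. Each diagonal entry of $W^{-1}$ has law $1/\chi_4^2$ and $\lambda\le\operatorname{tr}W^{-1}$, so
$$\operatorname E[\lambda^{2-\varepsilon}]\le r^2\,2^{\varepsilon-2}\,\Gamma(\varepsilon)\le C/\varepsilon.$$
Multiply the prior by $w=(1+\|Z\|^2)^{-\varepsilon}$. Since $\|Z\|^2\le\lambda\|N\|^2$, we have $\operatorname E[w\|\eta\|^2]\le C\operatorname E[1+\|Z\|^{4-2\varepsilon}]<\infty$. The new Bayes estimator is
$$\delta_\varepsilon=\operatorname E[wZZ^\top\mid W]\,X\big/\operatorname E[w\mid W].$$
Gaussian integration by parts in the $a$ columns of $Z$ gives
$$\operatorname E[wZZ^\top\mid W]=W^{-1}\operatorname E\Big[w\Big(aI-\frac{2\varepsilon ZZ^\top}{1+\|Z\|^2}\Big)\,\Big|\,W\Big].$$
Hence $\|\delta_\varepsilon-\hat\eta_a\|\le2\varepsilon\lambda\|X\|$. Given $W$, the variable $\|Z\|^2$ is at least $\lambda$ times a $\chi_1^2$ variable, so $\operatorname E[w\mid W]\le C\lambda^{-\varepsilon}$. Consequently
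$$\operatorname E\big[w\|\delta_\varepsilon-\hat\eta_a\|^2\big]\le C\varepsilon^2\operatorname E[\lambda^{2-\varepsilon}]\le C\varepsilon.$$

Suppose $R(\delta)\le R(\hat\eta_a)$ everywhere. Integrating against $w\,d\pi$ and subtracting the finite Bayes risk gives $\operatorname E[w\|\delta-\delta_\varepsilon\|^2]\le C\varepsilon$. Thus $\operatorname E[w\|\delta-\hat\eta_a\|^2]\le4C\varepsilon$. As $\varepsilon\downarrow0$ we have $w\uparrow1$, so $\delta=\hat\eta_a$ almost everywhere. ∎

**Proof of Theorem 1.** We have seen that $\hat\eta_0$ is always admissible. If $k\le2$, it dominates all other multiples by Proposition 1. If $k\ge3$, Proposition 1 excludes $a>k-2$, and Theorem 2, proved below, excludes the remaining $a\notin\mathcal W_d$. Proposition 2 covers all other constants. ∎

### 5.3. Proofs of Subsection 2.3

The modified columns in Theorem 2 depend only on $W$ and the first $j$ columns of $X$. For that theorem we may therefore assume $q=j\le r$. Then
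$$Y=X,\qquad\tau=\operatorname{tr}V,\qquad F=T(I-T)^{-1},\qquad\Delta\sum_le_l(F)=1.$$
Note that $\Delta e_l(F)$ is a polynomial in $U$, being the coefficient of $z^l$ in $|I-T+zT|$.

The first lemma rests on a Rodrigues-type formula, in the spirit of Herz (1955).

**Lemma 1.** *Let $J=\sum_{l=0}^j\alpha_le_l(F)$. Then $\operatorname E[\Delta J\mid V]\ge0$ for all $(\theta,\Sigma)$.*

**Proof.** Let $\mathcal D=\det(\partial^\top\partial)$, where $\partial=(\partial/\partial U_{il})$. We first show that on $\mathcal B$, for every complex $b$,
$$\mathcal D\Delta^{-b/2}=[b]_j\,\Delta^{-b/2-1}\sum_{l=0}^j[r-l]_{j-l}\,[b+2]_l\,e_l(F).\tag{5.6}$$
After division by $\Delta^{-b/2}$, both sides are polynomials in $b$. It thus suffices to consider integers $b\ge j$.

Let $Z$ and $\zeta$ be independent standard normal matrices of sizes $r\times b$ and $b\times j$, and put $\Xi=Z\zeta$. Then $\operatorname E[e^{\langle U,\Xi\rangle}]=\Delta^{-b/2}$. Hence $\Delta^{b/2}\mathcal D\Delta^{-b/2}$ is the mean of $|\Xi^\top\Xi|$ under the law tilted by $e^{\langle U,\Xi\rangle}$. Under that law,
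$$\Omega=\zeta^\top\zeta\sim W_j\big(b,(I-T)^{-1}\big),\qquad \Xi=(U\Omega^{1/2}+N)\,\Omega^{1/2},$$
with $N$ standard normal and independent of $\Omega$.

For a fixed $r\times j$ matrix $A$,
$$\operatorname E\big|(A+N)^\top(A+N)\big|=\sum_{l=0}^j[r-l]_{j-l}\,e_l(A^\top A).$$
To verify this, apply the Cauchy–Binet formula and expand each maximal minor of $A+N$ in minors of $A$ and $N$. Distinct minors of $N$ are orthogonal, and those of order $j-l$ have second moment $(j-l)!$. Each set of $l$ rows lies in $\binom{r-l}{j-l}$ sets of $j$ rows, which gives the coefficient.

The tilted mean is therefore $\sum_l[r-l]_{j-l}\operatorname E[\,|\Omega|\,e_l(T^{1/2}\Omega T^{1/2})]$. We have $\operatorname E|\Omega|=[b]_j/\Delta$, and weighting by $|\Omega|$ raises the degrees of freedom to $b+2$. After this weighting, $T^{1/2}\Omega T^{1/2}\sim W_j(b+2,F)$. The sum of its principal minors of order $l$ has mean $[b+2]_l\,e_l(F)$. This proves (5.6).

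For real $z>2j$, the function $\Delta^z$ extended by zero outside $\mathcal B$ is of class $C^{2j}$. Integration by parts gives
$$\int_{\mathcal B}e^{\langle\xi,U\rangle}\,\mathcal D\Delta^z\,dU=|\xi^\top\xi|\int_{\mathcal B}e^{\langle\xi,U\rangle}\Delta^z\,dU.$$
By (5.6), $\mathcal D\Delta^z$ is $\Delta^{z-2}$ times a polynomial in $(z,U)$. Both sides are thus holomorphic for $\operatorname{Re}z>2$, and the identity holds there.

Take $z=k/2+2$. The right side is nonnegative, and (5.6) with $b=-k-4$ reads $\mathcal D\Delta^z=(k+4)_j\,\Delta^{k/2}\,\Delta J$. The lemma follows from the conditional density of $U$. ∎

For a matrix field $g$ on $\mathcal B$ and a real $v$, define
$$\mathcal L_vg=\Delta^{-v/2}\operatorname{div}(\Delta^{v/2}g)=\operatorname{div}g+\tfrac v2\langle g,\nabla\log\Delta\rangle.$$

**Lemma 2.** *The field $g=UH$ is a polynomial in $U$. On $\mathcal B$ it satisfies $\|g\|_{\rm op}\le\bar c$ and*
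$$\mathcal L_{k-a}\,g=-\Delta J-\kappa.$$

**Proof.** The matrix $\Delta P_l(F)$ is the coefficient of $z^{l-1}$ in $(I-T)\operatorname{adj}(I-T+zT)$. These matrices are polynomial in $U$, positive semidefinite on $\mathcal B$, and sum to $I-T$. Since $H=\sum_lc_l\Delta P_l(F)$, the first two claims follow.

Let $\sigma_i$ be the singular values of $U$, and let $f_i=\sigma_i^2/(1-\sigma_i^2)$ be the eigenvalues of $F$. By continuity we may take the $\sigma_i$ distinct and positive. A field that replaces $\sigma_i$ by $\sigma_i\phi_i$ in the singular value decomposition has divergence (Stein, 1974)
$$\sum_i\Big\{(r-j+1)\phi_i+\sigma_i\frac{\partial\phi_i}{\partial\sigma_i}\Big\}+2\sum_{i<h}\frac{\sigma_i^2\phi_i-\sigma_h^2\phi_h}{\sigma_i^2-\sigma_h^2}.$$

For the field $UP_l(F)$ we have $\phi_i=e_{l-1}^{(i)}$, where superscripts list the eigenvalues of $F$ left out of the elementary symmetric polynomial. Thus $\partial\phi_i/\partial\sigma_i=0$, and
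$$\sum_i\phi_i=(j-l+1)e_{l-1},\qquad\sum_if_i\phi_i=le_l,\qquad\frac{\sigma_i^2\phi_i-\sigma_h^2\phi_h}{\sigma_i^2-\sigma_h^2}=e_{l-1}^{(i,h)}-f_if_h\,e_{l-2}^{(i,h)}.$$
Twice the sum of the last expression over $i<h$ is $(j-l+1)(j-l)e_{l-1}-l(l-1)e_l$. Also, $\frac12\langle UP_l,\nabla\log\Delta\rangle=-\sum_if_i\phi_i$. Combining these identities gives
$$\begin{aligned}\mathcal L_s(UP_l)&=(j-l+1)(r-l+1)e_{l-1}-l(s+l-1)e_l\\&=l(s+l-1)\beta_l\Big(\frac{e_{l-1}}{\beta_{l-1}}-\frac{e_l}{\beta_l}\Big).\end{aligned}\tag{5.7}$$

The Chu–Vandermonde identity states that $\sum_l(-1)^l\binom jl(x)_l/(s)_l=(s-x)_j/(s)_j$. With $x=k+2$ and with $x=-r$, it gives
$$\sum_l\alpha_l\beta_l=\frac{[r]_j[a]_j}{(s)_j},\qquad\sum_l\beta_l=\frac{(r+s)_j}{(s)_j}.$$
Hence $\sum_{l=0}^j(\alpha_l+\kappa)\beta_l=0$. Multiplying (5.7) by $c_l$ and summing by parts now yields
$$\mathcal L_s\Big(\sum_lc_lUP_l\Big)=-\sum_{l=0}^j(\alpha_l+\kappa)e_l=-J-\frac\kappa\Delta.$$
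Finally, $k-a=s-2$, and $\mathcal L_{s-2}(\Delta g_0)=\Delta\mathcal L_sg_0$ for every field $g_0$. ∎

**Proof of Theorem 2.** The correction is $G=tV^{1/2}g/\tau$. By Lemma 2, $\|G\|^2\le t^2\bar c^{\,2}/\tau$. This bound is integrable, since $\tau\ge W_{11}$ and $m\ge5$. By (5.3),
$$\langle G,\hat\eta_a-\eta\rangle=-\frac t\tau\Big\langle g,\ \frac a2\nabla\log\Delta+\xi\Big\rangle.$$
The field $g$ is polynomial and $\Delta^{k/2}$ vanishes on the boundary of $\mathcal B$. Integration by parts therefore gives $\operatorname E[\langle g,\xi\rangle\mid V]=-\operatorname E[\mathcal L_kg\mid V]$. By Lemmas 1 and 2,
$$\operatorname E[\langle G,\hat\eta_a-\eta\rangle\mid V]=\frac t\tau\operatorname E[\mathcal L_{k-a}\,g\mid V]\le-\frac{\kappa t}\tau.$$
The risk difference is $\operatorname E[2\langle G,\hat\eta_a-\eta\rangle+\|G\|^2]$, and the bound follows. ∎

**Proof of Proposition 3.** In the singular model, replace $D$ by $D-\|(I-BB^\top)\delta\|^2$. Once $B^\top\delta=B^\top\hat\eta_a$ is known, (5.1) forces the remaining component of $\delta$ to vanish. So again let $p=r$, now with general $q$.

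Put $G=\delta-\hat\eta_a$, which is square integrable at every parameter. Use the coordinates $(X,V)$, and let $h=|V-XX^\top|^{k/2}$ on the sample space and $h=0$ elsewhere. By (5.2), the hypothesis says that
$$\int e^{\langle\eta,X\rangle-\operatorname{tr}(\Theta V)/2}\,h\,\big\{\|G\|^2+2\langle G,\hat\eta_a-\eta\rangle-D\big\}\,dX\,dV=0$$
for all $\eta$ and all positive definite $\Theta$. Each term is absolutely integrable. Uniqueness of Laplace transforms gives, in the sense of distributions,
$$h\|G\|^2+2h\langle G,\hat\eta_a\rangle+2\operatorname{div}_X(hG)=hD\le0.$$

Test this against $\Delta^{-a/2}\chi(U)^2\psi(V)$. Here $\psi\ge0$ is smooth with compact support in the positive definite cone, and $\chi$ is Lipschitz with compact support in $\mathcal B$. Lipschitz test functions are allowed by mollification. The terms containing $\hat\eta_a$ cancel by (5.3). With $d\mu=h\Delta^{-a/2}\psi\,dX\,dV$, we obtain
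$$\int\chi^2\|G\|^2d\mu\le4\int\chi\langle G,\nabla_X\chi\rangle\,d\mu.$$
By the Cauchy–Schwarz inequality and $(k-a)/2\ge1$,
$$\int\chi^2\|G\|^2d\mu\le16\int\|\nabla_X\chi\|^2d\mu\le C_\psi\int_{\mathcal B}\Delta\,\|\nabla_U\chi\|^2\,dU.$$

The function $\rho=1-\|U\|_{\rm op}$ is 1-Lipschitz and satisfies $\Delta\le2\rho$. The volume of $\{\rho>x\}$ is proportional to $(1-x)^{rq}$. For $\chi_n=(1+n^{-1}\log\rho)_+$, the last integral is therefore at most $Cn^{-2}\int_{e^{-n}}^1x^{-1}dx=C/n$. Since $\chi_n\uparrow1$ and $\psi$ is arbitrary, $G=0$ almost everywhere. ∎

### 5.4. Proofs of Subsection 2.4

**Proof of Theorem 3.** The laws at $(\theta,\Sigma)$ and $(0,\Sigma)$ are equivalent, so $\hat\eta_0$ is admissible as before. Let $a\ne0$. If $\hat\eta_a$ has infinite risk everywhere, then $\hat\eta_0$ dominates it. Otherwise, it suffices to modify its first column so that the conditional risk of that column decreases strictly at every parameter.

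*Reduction to a sphere.* Let $x$ and $\eta_1$ be the first columns of $X$ and $\eta$. The matrix $V=W+xx^\top$ has rank $m+1$ almost surely. Choose a measurable reduced spectral decomposition $V=OLO^\top$, and put $u=L^{-1/2}O^\top x$.

Write $W=NN^\top$, where $N$ has $m$ independent $N_p(0,\Sigma)$ columns. The matrix $L^{-1/2}O^\top[N,x]$ is orthogonal, with last column $u$. At $\theta=0$, the law of $[N,x]$ is invariant under rotations on the right, so given $V$ the vector $u$ is uniform on the unit sphere of $\mathbb R^{m+1}$. For general $\theta$, the likelihood ratio of $x$ is proportional to $e^{\eta_1^\top x}$. The conditional density of $u$ with respect to the uniform law is then
$$e^{\xi^\top u}/z(\xi),\qquad\xi=L^{1/2}O^\top\eta_1,$$
where $z(\xi)\ge1$. We denote expectation under this density by $\operatorname E_\xi$.

With $A=L^{-1}$, we have $aL^{1/2}O^\top W^+x=y(u)+\rho(u)u$, where
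$$y(u)=a\Big(u-\frac{Au}{u^\top Au}\Big),\qquad\rho(u)=a\Big(\frac{u^\top A^2u}{(u^\top Au)^2}-1\Big).$$
To check this, note that $O^\top WO=L^{1/2}(I-uu^\top)L^{1/2}$ has kernel spanned by $L^{-1/2}u$. The vector $a^{-1}L^{-1/2}(y+\rho u)$ is orthogonal to this kernel, and its image under $O^\top WO$ differs from $O^\top x$ by an element of the kernel. These two properties characterize $O^\top W^+x$.

The field $y$ is tangent to the sphere. It is not identically zero, since $L$ is almost surely not a multiple of the identity. The function $\rho$ is even and vanishes at the coordinate vectors.

*A direction of improvement.* Fix $L$. For a bounded even function $\phi$, let $g=-y+\phi u$ and
$$\Lambda(\xi)=\operatorname E_\xi[g^\top(y+\rho u-\xi)]=\operatorname E_\xi\big[y^\top\xi-\|y\|^2\big]+\operatorname E_\xi\big[\phi\,(\rho-u^\top\xi)\big].$$
We will choose $\phi$ so that $\sup_\xi\Lambda(\xi)<0$. Call the first term on the right $\Lambda_0(\xi)$. It is continuous, and it is bounded because integration by parts on the sphere gives $\operatorname E_\xi[y^\top\xi]=-\operatorname E_\xi[\operatorname{div}y]$.

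Choose $\gamma>0$ with $\Lambda_0(0)\le-4\gamma$, and $\varepsilon>0$ with $\varepsilon\max|\rho|\le\gamma$. Put
$$\Lambda_1(\xi)=\Lambda_0(\xi)+\varepsilon\operatorname E_\xi[\rho-u^\top\xi].$$
Then $\Lambda_1(0)\le-3\gamma$, and $\Lambda_1(\xi)\to-\infty$ as $\|\xi\|\to\infty$. The set $\{\Lambda_1\ge-2\gamma\}$ is thus compact and does not contain the origin. Hence there is a $K>0$ such that
$$\Lambda_1(\xi)-\frac{K\|\xi\|^2}{2(m+1)z(\xi)}\le-2\gamma\qquad\text{for all }\xi.$$

Let $\psi$ be the uniform probability density on a union of equal caps around the coordinate vectors and their negatives. Take the caps so small that $|\rho|\le\min(1/2,\gamma/K)$ on them. For real $v$ we have $\cosh v\le1+v\sinh v$ and $v\sinh v\ge v^2$. On the caps, therefore,
$$\rho\cosh v-v\sinh v\le\gamma/K-v^2/2.$$
The density $\psi$ is invariant under signed permutations, so $\operatorname E_0[\psi\,(u^\top\xi)^2]=\|\xi\|^2/(m+1)$. Symmetrizing under $u\mapsto-u$ and taking $v=u^\top\xi$, we get
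$$K\operatorname E_\xi\big[\psi\,(\rho-u^\top\xi)\big]\le\gamma-\frac{K\|\xi\|^2}{2(m+1)z(\xi)}.$$
Thus $\phi=\varepsilon+K\psi$ gives $\Lambda(\xi)\le-\gamma$ for all $\xi$.

*The estimator.* The constants $\gamma,\varepsilon,K$ and the cap radius can be taken rational. For each $L$, select the first quadruple in a fixed enumeration for which $\Lambda\le-\gamma$ at all rational $\xi$. This choice is measurable, and by continuity the inequality then holds at all $\xi$.

Add $tOL^{1/2}g(u)$ to the first column of $\hat\eta_a$, where $t=\gamma/(\operatorname{tr}L\,\sup_u\|g\|^2)$. The conditional risk of that column given $V$ is finite, and it changes by
$$2t\Lambda(\xi)+t^2\operatorname E_\xi[g^\top Lg]\le-t\gamma<0.$$
The new estimator is therefore never worse than $\hat\eta_a$, and it is strictly better wherever $\hat\eta_a$ has finite risk. ∎
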